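# A Square-Root Law for Byzantine-Tolerant Distributed Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-network recovery of a $K$-sparse signal in $\mathbb R^N$ when each honest agent holds $m\le K$ private Gaussian measurements and the remaining agents are Byzantine. The honest agents are connected, but they may be a small minority, and no signatures are available. We give a leaderless thresholding algorithm whose messages are single $N$-vectors and which needs $\tilde O(K)$ honest measurements in total. In layered networks with an honest agent in every layer, it succeeds when $m=\tilde\Omega(\sqrt N)$. In directed time-varying networks whose honest links are fixed in advance and strongly connected at every step, it succeeds when $m=\tilde\Omega((NK^3)^{1/5})$. We then prove a lower bound for all interactive protocols, against computationally unbounded faults. For noiseless measurements and $m\ge2$, on a sufficiently long layered network of width two and polynomial size, the logarithm of the optimal number of bits per link is $1+\min\{K/m,N/m^2\}$, up to factors polylogarithmic in $N$. Consequently, $K=\sqrt N$ is the sparsity threshold above which agents with polynomially fewer than $K$ measurements each can tolerate such faults using polynomial bandwidth.

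## I. Introduction

A signal $x\in\mathbb R^N$ with $K$ nonzero entries can be reconstructed from about $K\log N$ random linear measurements. In a sensor network these measurements are spread over many agents, and no agent has enough of them. Patterson, Eldar and Keidar [1] showed how the agents can run Iterative Hard Thresholding [2] inside a static or time-varying network. They closed with a discussion of fault tolerance. Their time-varying algorithm depends on a distinguished agent, and they had no way to handle its failure.

We ask how much fault tolerance the problem admits, and what it costs in bandwidth. We allow any number of agents to behave arbitrarily, and we require only that the honest agents stay connected. An honest agent may then have one honest neighbor and many faulty ones, so voting and trimming are of no use.

Compressed sensing offers another defense. An agent can test a proposed signal against its own random measurements, even when it has far too few to find the signal. A finished solution is easy to test. The difficulty is that the solution must be assembled from many small contributions, and faulty agents can interfere at every hop. We determine how many measurements an agent needs in order to protect this partial progress. Below, $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

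1. **Layered networks.** Suppose consecutive layers are completely connected and each layer contains an honest agent. Then $m=\tilde\Omega(\sqrt N)$ and $\tilde\Omega(K/m)$ layers suffice. Each agent broadcasts two $N$-vectors in the whole execution (Theorem III.4).
2. **Time-varying networks.** Suppose the honest links form an arbitrary, unknown sequence of strongly connected digraphs, fixed in advance. Then $m=\tilde\Omega((NK^3)^{1/5})$ and $\tilde\Omega(K)$ honest measurements in total suffice. The algorithm takes $\tilde O(K^2/m^2)$ steps, however large the network is (Theorem IV.1).
3. **Lower bound.** On a known static network of degree four and polynomial size, every protocol needs $\exp(\Omega(\min\{K/m,N/m^2\}))/\mathrm{poly}(N)$ bits per link. This remains true when only a small constant fraction of the agents is faulty (Theorem V.1). On long networks of width two, the exponent is attained up to logarithmic factors (Theorem V.5).

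Since $(NK^3)^{1/5}=K(N/K^2)^{1/5}$, the last two results meet at $K=\sqrt N$. Above this sparsity, agents that are polynomially short of measurements can cooperate efficiently despite arbitrarily many faults. Below it, they cannot in general (Corollary V.6). All the results allow $K=N$, which is ordinary linear regression.

### A. Related Work

Without signatures, Byzantine agreement and the computation of arbitrary functions require connectivity $2f+1$ against $f$ faults [3], [4]. Resilient distributed estimators likewise assume redundancy in the graph and in the observations [5], [6]. Recent work treats sparse regression with a bounded fraction of faulty workers [7] and resilient optimization in time-varying networks [8]. We avoid the connectivity requirement because the sensing matrices are random and private.

Using a little trusted data to screen untrusted information is an established idea [9], [10]. The closest algorithms to ours are UBAR [11] and Basil [12], in which an agent compares its neighbors' models by their loss on its own data. Our question is how little local data makes such screening effective when no agent could learn the signal alone. To our knowledge, neither the threshold nor an exponential bandwidth lower bound was known.

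Several of our tools come from elsewhere. The gradient step is a damped mirror descent step, with a potential related to that of [13] and restarts as in [14]. The selection rule adapts Audibert's star estimator [15] and the midpoint estimator of [16]. The lower bound combines a covering argument in the style of Fischer, Lynch and Merritt [17] with the cut-and-paste property of protocols [18]. That property was applied to fault-free distributed estimation in [19]. The scale $\sqrt N$ and the second-moment calculation behind it are familiar from signal detection in regression [20], [21].

### B. Outline

Section II gives the model. Sections III and IV present the algorithm for layered and for time-varying networks. Section V treats the bandwidth bounds, Section VI discusses the assumptions, and Section VII concludes. Supporting proofs are in the appendices.

## II. Problem Formulation

The signal $x\in\mathbb R^N$ is $K$-sparse and satisfies $\|x\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The agents know $N$, $K$, $m$, and the parameters of the algorithm. They do not know which agents are honest.

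**Assumption 1.** Each honest agent $p$ holds $A_p\in\mathbb R^{m\times N}$ and $b_p=A_px+e_p$. The entries of $A_p$ are $\mathcal N(0,1)$, those of $e_p$ are $\mathcal N(0,\sigma^2)$, and all these entries are independent, also across agents.

**Assumption 2.** The set of faulty agents is fixed before the measurements are drawn. These agents may collude, have unlimited computing power, know $x$, and see all messages. They may send different messages on different links. They learn about an honest agent's data only through messages. There are no signatures or shared secrets.

We use two synchronous network models.

*Layered Network Model:* The agents are arranged in $Q$ known layers, each with at most $\Delta$ agents. Any two agents in consecutive layers share a bidirectional link. Every layer contains at least one honest agent.

*Time-Varying Network Model:* Links are directed and may change at every step, subject to the following condition.

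**Assumption 3.** At each step, the links between honest agents form a strongly connected digraph. This sequence of digraphs is fixed in advance. Links from faulty agents may be chosen adaptively, and each honest agent has at most $\Delta$ incoming links per step.

The goal is for each honest agent to output a vector within distance $\epsilon$ of $x$ with probability at least $1-\delta$. Throughout, $\epsilon,\delta\in(0,1/2]$ and $\sigma\le\epsilon$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may differ between occurrences.

## III. Distributed Algorithm for Layered Networks

We first introduce a potential whose differences an agent can estimate. We then give the basic step, which is used in both network models.

### A. Smoothed Thresholding

Fix a parameter $L\ge\ln(4N)$ and a radius $r\in[\epsilon,1]$, and put
$$\lambda=K/N,\qquad \theta=\frac{r}{4L\sqrt K}.$$
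Let $\phi$ be the even function with $\phi(0)=\phi'(0)=0$ and
$$\phi''(s)=\min\{1,\lambda e^{|s|/\theta}\}.$$
Write $\Phi(z)=\sum_j\phi(z_j)$ and $h=\nabla\Phi$. The map $h$ is a smoothed soft threshold. It is invertible and 1-Lipschitz, and it moves each coordinate by at most $\theta\ln(1/\lambda)\le L\theta$.

The vector $z^*=h^{-1}(x)$ has the same support as $x$, so $\|z^*-x\|\le r/4$. Our potential is
$$D(z)=\Phi(z)-\Phi(z^*)-\langle x,z-z^*\rangle .$$
It is $\lambda$-strongly convex and 1-smooth. Its gradient is $h(z)-x$, and its minimum is $D(z^*)=0$. Therefore
$$\tfrac12\|h(z)-x\|^2\le D(z)\le\tfrac12\|z-z^*\|^2. \tag{1}$$
Up to a constant, $D(z)$ equals $\Phi(z)-\langle x,z\rangle$. Comparing two vectors therefore requires estimating just one linear functional of $x$.

For a batch $(A,b)$ of $n$ measurements, define
$$G(v)=v+\tfrac1nA^{\mathsf T}(b-Av).$$

### B. Verified Iterative Thresholding

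The algorithm has a damping factor $\eta\in(0,1]$, an epoch length $\tau$, and batch sizes $n_s$ and $n_g$. Set
$$E=\lceil4/\eta\rceil,\qquad k=\lceil\log_2(1/\epsilon)\rceil,\qquad\gamma=\frac{\eta}{128\tau}.$$
Steps are grouped into epochs of $\tau$ steps, and epochs into $k$ stages of $E$ epochs. The last stage continues for as long as the algorithm runs. Stage $j$ uses the radius $r=2^{1-j}$.

**Algorithm 1: one step of Verified Iterative Thresholding (VIT).** The input is a list $z_1,z_2,\dots$ of at most $J$ vectors. Malformed messages are discarded.

1. Using $n_s$ unused measurements, let $v$ be the vector $h(z_j)$ with the smallest residual $\|b-Ah(z_j)\|$.
2. Using $n_s$ further unused measurements, define $F(z)=\Phi(z)-\langle G(v),z\rangle$.
3. Let $a$ minimize $F(z_j)$ over $j$, and let $a'$ minimize
$$F\!\left(\frac{z_a+z_j}{2}\right)+\frac{\lambda}{16}\|z_j-z_a\|^2 .$$
Set $z\leftarrow(z_a+z_{a'})/2$.
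4. If this is a *gradient step*, use $n_g$ unused measurements to set $z\leftarrow(1-\eta)z+\eta\,G(h(z))$.
5. Record $h(z)$ as the current estimate. If the next step begins a new stage, set $z\leftarrow h(z)$.
6. Clip the entries of $z$ to $[-4N,4N]$, round them to multiples of $\gamma\epsilon/(2\sqrt N)$, and send the result.

The midpoint in line 3 matters. Two distant candidates are hard to compare, but strong convexity rewards averaging them, and this reward absorbs the comparison error.

### C. Algorithm Analysis

Assume that
$$n_s\ge C\,\frac NK\,(L+\ln J)\,\frac\tau\eta,\qquad n_g\ge C(L+\eta KL^3). \tag{2}$$
The next two lemmas are proved in Appendix A. The first says that faulty candidates can do very little harm.

**Lemma III.1.** Fix a list that contains a vector $z_0$ with $D(z_0)\le r^2$. With probability at least $1-e^{-3L}$, lines 1–3 produce $z$ with $D(z)\le D(z_0)+\gamma r^2$.

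**Lemma III.2.** Fix $z$ with $D(z)\le r^2$. With probability at least $1-e^{-3L}$, line 4 produces $z^+$ with $D(z^+)\le(1-\eta)D(z)+\eta r^2/16$.

A *trail* is a sequence $p_1,\dots,p_R$ of honest agents such that $p_t$ executes step $t$ on a list containing the vector sent by $p_{t-1}$ in step $t-1$. The list of $p_1$ must contain $0$. A trail is *productive* if it includes a gradient step in every epoch.

**Proposition III.3.** Fix, independently of the measurements, the schedule of gradient steps and a productive trail whose length $R\ge kE\tau$ is a multiple of $\tau$. With probability at least $1-2Re^{-3L}$, the estimate of $p_R$ in step $R$ is within $\epsilon$ of $x$.

*Proof:* Unused measurements have not influenced any message. The two lemmas therefore apply conditionally on the past at each step of the trail. Suppose that none of these applications fails.

Consider rounding first. If $D(z)\le r^2$, strong convexity gives $\|z-z^*\|\le\sqrt{2N}$, so line 6 does not clip. It moves $z$ by at most $\gamma r/2$. By (1) and smoothness, $D$ increases by at most $\gamma r^2$. We charge this increase to the next step.

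Suppose a stage starts from a vector that is within $r$ of $x$ before rounding. This holds for the first stage. By (1), initially $D\le\frac12(5r/4)^2=\frac{25}{32}r^2$. Let
$$X=\max\{D/r^2-1/16,\;0\},$$
so that initially $X\le23/32$. Rounding and selection add at most $2\gamma$ to $X$ per step, and a gradient step multiplies $X$ by at most $1-\eta$. Over one epoch,
$$X_{\rm end}\le(1-\eta)X_{\rm start}+\eta/64 .$$
Thus $X\le23/32$ between epochs and $X\le23/32+1/64$ within them. In particular, the hypothesis $D\le r^2$ always holds.

After $E$ or more epochs, $X\le e^{-4}+1/64<1/16$. Then $D\le r^2/8$, and (1) gives $\|h(z)-x\|\le r/2$. This starts the next stage correctly. In the last stage it gives error at most $2^{-k}\le\epsilon$. ∎

In a layered network, the agents make two passes in opposite directions, using disjoint measurements. The $t$-th layer of a pass executes step $t$ on the vectors received from the preceding layer, and the first layer uses the list $\{0\}$. Every step is a gradient step. An agent outputs its estimate from the pass in which its step number is larger.

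**Theorem III.4.** Consider a layered network under Assumptions 1 and 2, and let $L=\ln(N\Delta Q/(\epsilon\delta))$. Suppose that
$$C\sqrt N L^2\le m\le K\qquad\text{and}\qquad Qm\ge CKL^4 .$$
Then each honest agent obtains an estimate within $\epsilon$ of $x$ with probability at least $1-\delta$. It runs in polynomial time and broadcasts two messages of $O(NL)$ bits.

*Proof:* Take $\tau=1$, $J=\Delta$, $n_s=n_g=\lfloor m/6\rfloor$ and $\eta=cm/(KL^3)$. The second condition in (2) holds for small $c$, and the first follows from $m^2\ge CNL^4$. Also $kE=O(KL^4/m)$ is at most $Q/2$.

Choose one honest agent in each layer, including the given agent. In one of the two passes, this gives a productive trail of length at least $Q/2$ that ends at the given agent. Proposition III.3 applies, and $2Qe^{-3L}\le\delta$. Finally, (2) implies $\tau/\eta\le N$, so each transmitted entry takes $O(L)$ bits. ∎

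## IV. Distributed Algorithm for Time-Varying Networks

In a time-varying network, an agent cannot know when useful information will reach it. It must be ready to relay at every step, but it can afford only a few gradient steps with large fresh batches. We let it take these at random times.

### A. Randomly Scheduled VIT

Let $L=\ln(N\Delta/(\epsilon\delta))$, and set
$$\eta=\frac{cm}{KL^4},\qquad w=kE,\qquad\tau=2w,\qquad R=2w^2,$$
$$n_s=\Big\lfloor\frac m{4R}\Big\rfloor,\qquad n_g=\Big\lfloor\frac m{40L}\Big\rfloor .$$
Every honest agent starts with $z=0$. In each of $R$ steps, it runs Algorithm 1 on its own previous vector and the vectors it receives, so $J=\Delta+1$. It also tosses a coin with heads probability $3L/w^2$. Its first $\lceil18L\rceil$ heads are its gradient steps. The agent uses at most $m$ measurements in total, and no agent has a special role.

### B. Algorithm Analysis

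**Theorem IV.1.** Let Assumptions 1–3 hold. Suppose that
$$C(NK^3)^{1/5}L^4\le m\le K$$
and that the honest agents hold at least $CKL^5$ measurements in total. Then, after $R=O(K^2L^{10}/m^2)$ steps, each honest agent has an estimate within $\epsilon$ of $x$ with probability at least $1-\delta$. In each step, it runs in polynomial time and broadcasts $O(NL)$ bits.

*Proof:* We have $w=O(KL^5/m)$, so there are at least $w$ honest agents. The second condition in (2) holds by the choice of $\eta$. The first holds if
$$m\ge C\,\frac NK\,L\,\frac{w^3}{\eta}.$$
The right side is $O(NK^3L^{20}/m^4)$, so this follows from the hypothesis on $m$. In particular, $R\le N$ and $\tau/\eta\le N$, which gives the message length.

Fix an honest agent. We construct a productive trail ending at it, going backward one epoch at a time. Suppose the trail must be at agent $p$ at the end of the current epoch, where $p$ depends only on the coins of later epochs.

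Let $U$ be the set of honest agents that can reach $p$ during the last $w$ steps of the epoch, by waiting or by following honest links. By strong connectivity, each step backward in time adds an agent to this set until it contains all honest agents. Hence $|U|\ge w$.

The set $U$ is independent of the coins of the current epoch. The probability that no member of $U$ tosses heads in the first $w$ steps is therefore at most
$$(1-3L/w^2)^{w^2}\le e^{-3L}.$$
Otherwise, let $q$ be the first such member in a fixed ordering of the agents. Let the trail wait at $q$ during the first half of the epoch and then travel to $p$. The agent $q$ becomes the endpoint for the preceding epoch.

The choice of $q$ is independent of the coins of earlier epochs. Its number of heads in those epochs is binomial with mean at most $6L$. By the Chernoff bound, this number is below $18L$ except with probability $e^{-3L}$. In that case, its first head in the current epoch is a gradient step on the trail.

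There are $w$ epochs, so the construction succeeds except with probability $2we^{-3L}$. It uses only the coins and the honest links. Conditioning on the coins and applying Proposition III.3 bounds the total failure probability by $4Re^{-3L}\le\delta$. ∎

The theorem extends to networks in which only the union of the honest links over every $T$ consecutive steps is strongly connected, provided $T$ is known. Agents repeat each message for $T$ steps and pool what they receive. This replaces $\Delta$ by $T\Delta$ and multiplies the running time by $T$.

## V. Bounds on Bandwidth

We now consider arbitrary randomized protocols that run for $R$ steps and send a $B$-bit message in each direction of each link at every step. Local computation is unrestricted.

### A. Lower Bound

**Theorem V.1.** Let $\sigma=0$. Consider the network of $Q$ layers in which layer $i$ has two agents if $g$ divides $i$, and one agent otherwise. Suppose that
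$$\ell=\Big\lfloor\min\Big\{\frac K{48gm},\ \frac N{144g^2m^2}\Big\}\Big\rfloor\ge1 .$$
Suppose that, for every $K$-sparse unit vector $x$ and all faults that leave one honest agent per layer, each honest agent estimates $x$ to within $1/2$ with probability at least $2/3$. Then
$$RB\ge\frac{2^{\ell/2}}{20000\,Q^2}.$$

At most a fraction $1/g$ of the agents in this network is faulty. For example, with one measurement per agent and one percent of the agents faulty, the bound is $2^{\Omega(K)}/Q^2$ for large $K$.

*The hard instance.* Draw a uniform support of size $K$, and draw $x$ uniformly from the unit sphere on that support. Independently, choose the honest agent $c_i$ of each layer uniformly. By averaging, we may fix any public coins. Call $(A,b)$ *null data* if all entries of $A$ and $b$ are independent standard Gaussians.

Let $\mathcal U$ be the universal cover of the network. This is a tree whose vertices are labeled by agents, such that the neighbors of a vertex correspond bijectively to the neighbors of its label. Lift the honest path $c_1,\dots,c_Q$ to a path $v_1,\dots,v_Q$ in $\mathcal U$.

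Each edge that leaves this path represents a link to a faulty agent. On that link, the faulty agent simulates the subtree behind the edge, with every vertex following the protocol on independent null data. Only finitely many vertices matter in $R$ steps. The honest agents thus see an execution of the protocol on $\mathcal U$ in which only a hidden path measures $x$.

For an interval $I\subseteq[1,Q]$, define *experiment $I$* by giving measurements of $x$ to the vertices $v_i$ with $i\in I$, and null data to all others. The real execution is experiment $[1,Q]$. For $1\le i<Q$, let $\Pi_i$ be the transcript on the edge $v_iv_{i+1}$. Let $d_i(I,I')$ be the total variation distance between the laws of $(x,c_i,c_{i+1},\Pi_i)$ in experiments $I$ and $I'$.

Put $\nu=\ell g$ and $\zeta=(2RB\,2^{-\ell/2})^{1/2}$. The next two lemmas are proved in Appendix B.

**Lemma V.2.** Let $a,a'\le i<b,b'$.

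(i) $d_i([a',b'],[a,b])\le d_i([a',b],[a,b])+d_i([a,b'],[a,b])$.

(ii) Consider the joint law of $x$ and the entire execution on the $v_i$ side of the edge $v_iv_{i+1}$. Its versions in experiments $[a,b]$ and $[a,b']$ are within total variation distance $d_i([a,b],[a,b'])$. The symmetric statement holds for the other side.

**Lemma V.3.** Let $I$ contain $i$ and $i+1$ and have at most $2\nu+1$ elements. Let $I'$ be obtained from $I$ by deleting an endpoint that lies outside $[i-\nu+1,i+\nu]$. Then $d_i(I,I')\le\zeta$.

Lemma V.3 concerns only short intervals. The main step is to extend it to long intervals, whose data do determine $x$, with errors that merely add. Define
$$a_i=\max\{1,i-\nu+1\},\qquad b_i=\min\{Q,i+\nu\},\qquad W_i=[a_i,b_i].$$

**Lemma V.4.** If $I\supseteq W_i$, then $d_i(I,W_i)\le3Q\zeta$.

*Proof:* We show by induction on $b-b_i\ge0$ that
$$d_i([a_i,b],W_i)\le3(b-b_i)\zeta. \tag{3}$$
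The case $b=b_i$ is trivial. Otherwise $i+1<Q$ and $b_{i+1}=b_i+1$. Let $W^+=[a_i,b_{i+1}]$. Lemma V.3 gives
$$d_{i+1}(W^+,W_{i+1})\le\zeta,\qquad d_i(W^+,W_i)\le\zeta .$$
By Lemma V.2(i) and the induction hypothesis,
$$d_{i+1}([a_i,b],W_{i+1})\le\zeta+3(b-b_{i+1})\zeta .$$
The triangle inequality then gives
$$d_{i+1}([a_i,b],W^+)\le2\zeta+3(b-b_{i+1})\zeta .$$
These two intervals have the same left endpoint. By Lemma V.2(ii), the same bound holds with $d_i$ in place of $d_{i+1}$. Adding $d_i(W^+,W_i)\le\zeta$ proves (3).

The same argument applies to extensions on the left, and Lemma V.2(i) combines the two bounds. ∎

*Proof of Theorem V.1:* We may assume $Q\ge2$, since the last paragraph of this proof rules out $Q=1$. Consider the honest agent in layer 1. By Lemmas V.4 and V.2(ii), its success probabilities in experiments $[1,Q]$ and $W_1$ differ by at most $3Q\zeta$.

In experiment $W_1$, its output depends on $x$ only through $M\le(2\nu+1)m\le K/16$ measurements. Condition on their sensing vectors and on the support $S$. Let $\Psi$ be the projection of $\mathbb R^S$ onto the span of the sensing vectors restricted to $S$. The reflection $x'=2\Psi x-x$ has the same law and the same measurements as $x$. If $\|\Psi x\|^2<3/4$, then $\|x-x'\|>1$, and no output is correct for both.

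Since $\mathbb E\|\Psi x\|^2\le1/16$, Markov's inequality bounds the success probability by $\frac12(1+\frac1{12})=\frac{13}{24}$. Hence $3Q\zeta\ge1/8$, which implies the theorem. ∎

### B. The Optimal Exponent

Let $S^*$ be the least value of $RB$ for which, under all faults allowed by the layered model and for all admissible $x$, every honest agent attains error $1/2$ with probability $2/3$.

**Theorem V.5.** Let $\sigma=0$ and $2\le m\le K$. Consider the network with two agents in each of $Q$ layers, where $N^2\le Q\le N^{10}$. With $\mu=\min\{K/m,\,N/m^2\}$,
$$c\mu-C\log N\ \le\ \log S^*\ \le\ C(1+\mu)\log^4N .$$
If $Km\le N$, the upper bound improves to $C(\mu+\log N)$.

The lower bound is Theorem V.1 with $g=1$, and it is trivial when $\ell=0$. The upper bounds are proved in Appendix C.

**Corollary V.6.** Fix $\kappa\in(0,1]$, and let $K=\lceil N^\kappa\rceil$ with $N$ large. Consider noiseless recovery to error $1/2$ with probability $2/3$ under Assumptions 1–3. Let the networks have at most $N^{10}$ agents and at least $K\log^6N$ honest measurements.

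1. If $\kappa>1/2$, there is $\alpha>0$ such that, with $m=\lceil K^{1-\alpha}\rceil$, polynomial time and bandwidth suffice on every such network.
2. If $\kappa\le1/2$, then for every fixed $\alpha\in(0,1)$ and every $m\le K^{1-\alpha}$, some such network requires $RB\ge\exp(\Omega(K^\alpha))$.

*Proof:* The first part follows from Theorem IV.1, because $(N/K^2)^{1/5}$ is polynomially small. For the second, apply Theorem V.1 with $g=1$ and $Q=N^2$, and note that $N/m^2=\Omega(K/m)$. ∎

## VI. Discussion of the Fault Model

The algorithms rely on the privacy of unused measurements. Their analysis is unchanged if each batch is disclosed to the faulty agents after use. Crashes are a special case of the faults we allow. In the range of Theorem IV.1, any agent may therefore crash, provided the agents that never fail satisfy its hypotheses.

The faulty agents in the lower bound do not use $x$, do not eavesdrop, and do not coordinate. They do use large amounts of computation, and they impersonate distant agents. With signatures, honest agents could flood authenticated measurements, and Theorem V.1 would not apply.

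The threshold for $m$ is determined, up to logarithmic factors, only for layered networks. For general time-varying networks with $K>\sqrt N$, we leave a gap between $\sqrt N$ and $(NK^3)^{1/5}$. The logarithmic factors have not been optimized, and we make no claim about performance at practical problem sizes.

## VII. Conclusion

Private Gaussian measurements can replace both a leader and redundant connectivity in distributed compressed sensing. In layered networks of polynomial size, this is possible with polynomial bandwidth once each agent holds about $\min\{K,\sqrt N\}$ measurements. Below that level, the cost on the width-two network is exponential in $\min\{K/m,N/m^2\}$, up to logarithmic factors in the exponent. The main remaining problems are the exact threshold in time-varying networks and the extension to structured sensing matrices.

## Appendix A: Proofs for Verified Iterative Thresholding

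Fix $v,y\in\mathbb R^N$ with $\|x-v\|^2+\sigma^2\le12r^2$. For a batch of size $n$, the quantity $\langle G(v)-x,y\rangle$ is an average of $n$ independent centered products of two Gaussians. Each has subexponential norm $O(r\|y\|)$. Bernstein's inequality [22, Sec. 2.8] gives, for $0<u\le n$,
$$\Pr\Big(|\langle G(v)-x,y\rangle|>Cr\|y\|\sqrt{u/n}\Big)\le2e^{-u}. \tag{4}$$

*Proof of Lemma III.1:* For a fixed $v$, the squared residual is $\|x-v\|^2+\sigma^2$ times a $\chi^2$ variable with $n_s$ degrees of freedom. By (2), except with probability $e^{-3L}/2$, all the squared residuals in line 1 are within a factor of two of their means. By (1) and $\sigma\le r$, the selected $v$ then satisfies
$$\|x-v\|^2+\sigma^2\le4(2r^2+r^2)=12r^2 .$$

Let $\xi=G(v)-x$. Apply (4) to all differences of list vectors, with $u=3L+\ln(4J^2)$. Except with probability $e^{-3L}/2$,
$$|\langle\xi,z_i-z_j\rangle|\le\beta\|z_i-z_j\|\quad\text{for all }i,j,\qquad\beta^2=\frac{Cr^2(L+\ln J)}{n_s}.$$

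Put $s=\|z_a-z_0\|$ and $s'=\|z_{a'}-z_a\|$. Strong convexity and $F(z_a)\le F(z_0)$ give
$$F((z_a+z_0)/2)\le F(z_0)-\lambda s^2/8 .$$
By the choice of $a'$,
$$F(z)\le F(z_0)-\frac\lambda{16}(s^2+s'^2).$$
Now $D(z)-D(z_0)=F(z)-F(z_0)+\langle\xi,z-z_0\rangle$, and $z-z_0=\frac12(z_{a'}-z_a)+(z_a-z_0)$. Hence
$$D(z)-D(z_0)\le\beta(s+s')-\frac\lambda{16}(s^2+s'^2)\le\frac{8\beta^2}\lambda .$$
By (2), this is at most $\gamma r^2$. ∎

*Proof of Lemma III.2:* Write $z^+=y+\eta\xi$, where $y=(1-\eta)z+\eta x$ and $\xi=G(h(z))-x$. By (1), $D(x)\le r^2/32$. Convexity gives
$$D(y)\le(1-\eta)D(z)+\eta r^2/32\le r^2. \tag{5}$$

We next bound the curvature at $y$. For $t=|s|/\theta\le\ln(1/\lambda)$, we have $\phi(s)=\lambda\theta^2(e^t-1-t)$. Since $e^t\le2(e^t-1-t)+2$, it follows that
$$\phi''(s)\le2\phi(s)/\theta^2+2\lambda .$$
This remains true for larger $|s|$, where $\phi''$ is constant and $\phi$ increases.

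The potential $D(y)$ is a sum of nonnegative coordinate terms, and these equal $\phi(y_j)$ off the support of $x$. On the support we use $\phi''\le1$. Thus
$$\sum_j\phi''(y_j)\le K+2\lambda N+2r^2/\theta^2\le35KL^2 .$$

Also $\phi''(s+t)\le e^{|t|/\theta}\phi''(s)$ for all $s$ and $t$. Taylor's theorem yields
$$D(z^+)\le D(y)+\eta\langle h(y)-x,\xi\rangle+\tfrac{35}2KL^2\eta^2\|\xi\|_\infty^2\,e^{\eta\|\xi\|_\infty/\theta}.$$
Apply (4), with $u=5L$, to $h(y)-x$ and to the $N$ coordinate vectors. Except with probability $e^{-3L}$,
$$|\langle h(y)-x,\xi\rangle|\le Cr^2\sqrt{L/n_g},\qquad\|\xi\|_\infty\le Cr\sqrt{L/n_g}.$$
By (2), we then have $\eta\|\xi\|_\infty/\theta\le1$, and each of the last two terms in the Taylor bound is at most $\eta r^2/64$. Combining this with (5) proves the lemma. ∎

## Appendix B: Proofs for the Lower Bound

*Proof of Lemma V.2:* Condition on $x$, $c_i$ and $c_{i+1}$. The last two determine the labeled tree as seen from the edge $v_iv_{i+1}$. The remaining path choices, data and coins on the two sides of this edge are independent.

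A transcript $\pi$ occurs exactly when each side, if fed the other side's messages in $\pi$, produces its own messages in $\pi$. Its probability in experiment $[a,b]$ therefore factors as $\alpha_a(\pi)\beta_b(\pi)$. Conditionally on $\pi$, the law of the $v_i$ side does not depend on $b$, and that of the other side does not depend on $a$. This proves (ii).

For (i), with the expectation taken in experiment $[a,b]$,
$$d_i([a',b'],[a,b])=\mathbb E\Big(1-\frac{\alpha_{a'}}{\alpha_a}\cdot\frac{\beta_{b'}}{\beta_b}\Big)_+ .$$
Now use $(1-st)_+\le(1-s)_++(1-t)_+$ for $s,t\ge0$. ∎

**Lemma B.1.** Let $1\le M\le K/16$. Under the prior of Section V, the law of $M$ noiseless measurements $(A,Ax)$ has a density $\Lambda$ with respect to null data, and $\mathbb E_0\Lambda^2\le2e^{4M^2/N}$. Here $\mathbb E_0$ is the expectation under null data.

*Proof:* First replace $Ax$ by $tAx+\sqrt{1-t^2}\,e$, where $0<t<1$ and $e$ is standard Gaussian. Let $\Lambda_t$ be the resulting density. Given $x$, one measurement is a Gaussian vector with covariance $I+H_x$, where
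$$H_x=\begin{pmatrix}0&tx\\tx^{\mathsf T}&0\end{pmatrix}.$$
A Gaussian integral shows that the likelihood ratios for $x$ and $x'$ have null inner product
$$\det(I-H_xH_{x'})^{-1/2}=(1-\rho)^{-1},\qquad\rho=t^2\langle x,x'\rangle .$$
Let $x$ and $x'$ be independent draws from the prior. Since $(1-\rho)^{-1}\le e^\rho(1-\rho^2)^{-1}$,
$$\mathbb E_0\Lambda_t^2=\mathbb E(1-\rho)^{-M}\le\big(\mathbb Ee^{2M\rho}\big)^{1/2}\big(\mathbb E(1-\rho^2)^{-2M}\big)^{1/2}.$$

Given $x'$ and the support $S$ of $x$, the variable $\rho$ has the law of $t^2\|x'_S\|\,U$, where $U$ is one coordinate of a uniform unit vector in $\mathbb R^K$. The beta integral gives
$$\mathbb E(1-\rho^2)^{-2M}\le\mathbb E(1-U^2)^{-2M}=\prod_{j=1}^{2M}\Big(1+\frac1{K-1-2j}\Big)\le e^{1/4}.$$

For the other factor, use $\mathbb Ee^{uU}\le e^{u^2/(2K)}$. Suppose the two supports share $s$ elements. Multiplying $\|x'_S\|^2$ by an independent $\chi^2_K$ variable gives a $\chi^2_s$ variable. By Jensen's inequality,
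$$\mathbb E[e^{2M\rho}\mid s]\le\mathbb E\big[e^{2M^2\|x'_S\|^2/K}\mid s\big]\le(1-4M^2/K^2)^{-s/2}\le e^{4M^2s/K^2}.$$
The variable $s$ is hypergeometric. Its moment generating function is at most that of a binomial with parameters $K$ and $K/N$ [23, Thm. 4]. Hence $\mathbb Ee^{2M\rho}\le e^{8M^2/N}$.

This proves the bound for $\Lambda_t$, uniformly in $t$. As $t\to1$, the laws converge weakly to the noiseless law. A weak $L^2$ limit point of $\Lambda_t$ is therefore its density, and it obeys the same bound. ∎

*Proof of Lemma V.3:* By symmetry, let $I=[a,b]$ and $I'=[a,b-1]$, with $b\ge i+\nu+1$. Condition on $c_1,\dots,c_{i+1}$. The layers $i+2,\dots,b$ include at least $\ell$ layers with two agents. The path thus has $J\ge2^\ell$ equally likely continuations to layer $b$. They end at distinct vertices of the tree, all at the same distance from $v_{i+1}$.

For continuation $j$, let $Y_j$ be the data at its last vertex, and let $Z_j$ be the data at $v_a,\dots,v_{b-1}$. In the execution with null data everywhere, define
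$$f_j(Z_j,Y_j)=\big\|\mathrm{Law}(\Pi_i\mid Z_j,Y_j)-\mathrm{Law}(\Pi_i\mid Z_j)\big\|_{\rm TV}.$$
Let $Z$ collect all the $Z_j$. In this execution, $Y_1,\dots,Y_J$ and $Z$ are independent. Pinsker's inequality and the chain rule for mutual information give
$$2\sum_j\mathbb E_0f_j^2\le\sum_j\mathrm I(Y_j;\Pi_i\mid Z_j)\le\mathrm I(Y_1,\dots,Y_J;\Pi_i\mid Z)\le2RB\ln2. \tag{6}$$

Now compare experiments $I$ and $I'$, given continuation $j$. The pair $(x,Z_j)$ has the same law in both. Given this pair, the transcript in $I'$ has law $\mathrm{Law}(\Pi_i\mid Z_j)$. In $I$, its law is the average of $\mathrm{Law}(\Pi_i\mid Z_j,Y_j)$ over measurements $Y_j$ of $x$.

Let $\Lambda$ be the density from Lemma B.1 for $M=|I|m\le3\ell gm\le K/16$. By convexity of total variation, the Cauchy–Schwarz inequality and (6),
$$d_i(I,I')\le\frac1J\sum_j\mathbb E_0\big[\Lambda(Z_j,Y_j)f_j\big]\le\Big(2e^{4M^2/N}\,\frac{RB}{2^\ell}\Big)^{1/2}.$$
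The choice of $\ell$ gives $4M^2/N\le\ell/4$. Since $e^{\ell/4}\le2^{\ell/2}$, the right side is at most $\zeta$. ∎

## Appendix C: Upper Bounds in Theorem V.5

We may assume that $N$ is large. Both protocols end with a selection based on one private noiseless measurement $(a,\langle a,x\rangle)$.

Suppose a list of $J$ vectors is independent of $a$ and contains one within $\epsilon'$ of $x$. Choose the vector $v$ that minimizes $|\langle a,v-x\rangle|$. With probability at least $7/8$, every list vector satisfies $|\langle a,v-x\rangle|\ge\|v-x\|/(8J)$. With probability at least $7/8$, the closest one has residual at most $8\epsilon'$. Thus, with probability at least $3/4$, the chosen vector satisfies
$$\|v-x\|\le64J\epsilon'. \tag{7}$$

*First protocol.* Let $\ell=\lceil K/(m-1)\rceil$. Each agent publishes $m-1$ of its measurements, rounded. For $\ell$ steps it forwards everything it has received, so that it ends with at most $5^\ell$ batches. These include $K$ honest measurements whose identities depend only on the fault pattern.

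For every choice of $K$ received measurements and every support of size $K$, the agent solves the resulting square system if it is nonsingular. This gives a list with $\log J=\mathrm{poly}(N)$.

The matrix of the honest system on the true support is standard Gaussian. The distance from each row to the span of the others is distributed as $|\mathcal N(0,1)|$, so the inverse has norm at most $100K^{3/2}$ with probability $0.99$. Rounding to $\mathrm{poly}(N)$ bits therefore gives $\epsilon'\le1/(128J)$ with probability $0.98$. By (7),
$$\log S^*=O(K/m+\log N). \tag{8}$$
This proves the last assertion of the theorem.

*Second protocol.* Let $L=\ln(4NQ)$ and $\ell=\lceil CNL^4/m^2\rceil$. We show that $\log S^*=O(\ell+\log N)$, which together with (8) completes the proof. If $\ell m>K$, this already follows from (8). So assume $\ell m\le K$, which implies $m\ge CL^4$.

Divide the layers into blocks of $\ell$. Each block executes one step of VIT, as follows.

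- An agent in the first layer of a block creates a record. It contains the list of vectors the agent has just received and $3\lfloor m/7\rfloor$ of its unused measurements.
- Each later agent in the block appends the same number of its own measurements to every record it receives, and forwards all the records.
- An agent in the last layer has at most $2^{\ell-1}$ records. It runs Algorithm 1 on each, with a gradient step and with the pooled measurements, and sends all the results to the next block.

The first block starts from the list $\{0\}$. A second pass runs in the opposite direction, on disjoint measurements.

Fix one honest agent per layer. In each block, the record that passes through these agents is authentic. Its list has at most $2^\ell$ vectors and is fixed before any of its measurements is disclosed. These records therefore form a productive trail. Take
$$\tau=1,\qquad J=2^\ell,\qquad n_s=n_g=\ell\lfloor m/7\rfloor,\qquad\eta=\frac{c\ell m}{KL^3},\qquad\epsilon=\frac{4^{-\ell}}{256}.$$
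The second condition in (2) holds for small $c$. The first reduces to $\ell^2m^2\ge CNL^3(L+\ell)$, which holds by the choice of $\ell$.

The measurements in a record must be rounded. All their entries are at most $N$ in magnitude, except with negligible probability. Candidate entries are at most $4N+1$, and $\epsilon=2^{-O(N)}$. Rounding to $\mathrm{poly}(N)$ bits thus changes each residual norm and each vector $G(v)$ by at most $\epsilon/N$. The estimates in Appendix A then hold with larger absolute constants, so Proposition III.3 applies.

Convergence takes $\ell kE=O(\ell KL^3/m)=O(N^2/L^5)$ layers, and $\ell\le N$. In one of the two passes, each honest agent therefore lies in a block that begins after convergence. Its records contain at most $4^\ell$ vectors, and the image of one of them under $h$ is within $2\epsilon$ of $x$. By (7), its remaining private measurement selects a vector within $1/2$ of $x$. The total failure probability is below $1/3$.

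The protocol uses at most $2Q$ steps and messages of $4^\ell\,\mathrm{poly}(N)$ bits, as required. ∎
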